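# STOCHASTIC EQUILIBRIUM WITHOUT RELATIVELY COMPLETE RECOURSE: SINGULAR MULTIPLIERS AND GENERIC EXISTENCE

Claude

*Autonomous unpublished manuscript*

A two-stage exchange economy with incomplete markets and a continuum of states is studied without the usual hypothesis that agents can honor all admissible portfolios out of their endowments. Utilities are concave and monotone, endowments are positive, and either short sales are bounded or the assets pay in a numéraire. The data are continuous on a compact state space of a general kind, including any cube with an atomless probability of full support. It is shown that an equilibrium exists unless some spot market has a continuum of equilibrium prices containing a price at which an agent has zero wealth. For almost every small perturbation of smooth preferences this never happens, whatever the endowments and assets. An example shows that the exception is real. Asset prices involve singular multipliers, which can be represented by finitely many scenarios.

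**1. Introduction.** Consider a market in which each of the agents $i=1,\dots,I$ solves a two-stage stochastic programming problem with recourse: maximize

$$(1.1)\qquad u_{0i}(x_{0i})+\int_S u_i(s,x_i(s))\,\sigma(ds)$$

over all $x_{0i}\in R^{L_0}_+$, $\theta_i\in\Theta_i\subset R^J$ and measurable $x_i:S\to R^L_+$ satisfying

$$(1.2)\qquad p_0\cdot x_{0i}+q\cdot\theta_i\le p_0\cdot e_{0i}$$

and almost surely

$$(1.3)\qquad p(s)\cdot x_i(s)\le p(s)\cdot(e_i(s)+A(s)\theta_i).$$

Here $e_{0i}$ and $e_i(s)$ are endowments of goods, $\theta_i$ is a portfolio of $J$ assets, and the columns of the matrix $A(s)$ are the bundles which the assets deliver in state $s$. Put $e_0=\sum e_{0i}$ and $e=\sum e_i$, and let $\Delta$ be the unit simplex of $R^L$. An *equilibrium* consists of prices $p_0$, $q$, a measurable function $p:S\to\Delta$, and solutions of the agents' problems, with finite values, such that

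$$(1.4)\qquad \sum x_{0i}=e_0,\qquad \sum\theta_i=0,\qquad \sum x_i(s)=e(s)\ \text{ almost surely}.$$

The following assumptions are in force throughout.

(A1) $S$ is a compact metric space and $\sigma$ is an atomless Borel probability. Moreover $S$ is the union of finitely many disjoint *pieces*. Each piece is the image of $[0,1]$ under a continuous map $\gamma$ taking every nondegenerate interval to a set of positive probability.

(A2) The functions $e_i$ and $A$ are continuous, and $e_{0i}\gg0$, $e_i(s)\gg0$. Each $u_i:S\times R^L_+\to[-\infty,\infty)$ is continuous, and concave and nondecreasing in $x$. One has $u_i(s,x)>u_i(s,0)$ for $x\gg0$. If $u_i(s,x)>u_i(s,0)$, $x'\ge x$ and $x'\ne x$, then $u_i(s,x')>u_i(s,x)$. The functions $u_{0i}$ have the same properties.

(A3) Each $\Theta_i$ is a closed convex neighborhood of $0$. Either these sets are all bounded below, or the assets deliver only the first good and their payoffs are linearly independent functions on $S$.

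Hilbert's curve shows that a cube of any dimension can serve as a piece, if $\sigma$ has full support. By [18], so can any compact, connected, locally connected metric space. Logarithmic and Cobb-Douglas utilities satisfy (A2).

For finitely many states, existence goes back to Radner [15] and Geanakoplos and Polemarchakis [6]. For a continuum of states it was proved by Hellwig [8], Mas-Colell and Monteiro [9], Mas-Colell and Zame [11] and Monteiro [12]. These authors allow measurable data, but they rely on a hypothesis of the form

$$(1.5)\qquad e_i(s)+A(s)\theta_i\ge0\quad\text{almost surely, for every }\theta_i\in\Theta_i.$$

This guarantees relatively complete recourse at all prices (compare [4]). It rules out unrestricted portfolios, and it means that the need to stay solvent never limits an agent's choice. An example in [11] shows that it cannot simply be deleted. Existence was later restored by changing the model so as to permit default [1].

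The source of the difficulty can be seen from the work of Rockafellar and Wets [16]. They showed that the multiplier for an almost sure constraint may have to be sought in $(\mathscr L^\infty)^*$. They interpreted it as a vector of equilibrium prices and, for bounded constraint sets, as an ideal limit of summable multipliers. Relatively complete recourse eliminates its singular part [17], [14]. In that theory the constraint is given, whereas (1.3) contains the unknown function $p$. Along a sequence of approximate equilibria, the states in which a dangerous price is quoted may lose all their probability. The singular multiplier then survives in the limit, while the constraint that justified it disappears.

Call $\theta=(\theta_1,\dots,\theta_I)$ a *profile* if $\theta_i\in\Theta_i$ and $\sum\theta_i=0$. The *wealth* of agent $i$ is

$$w_i=w_i(\theta,s,p)=p\cdot(e_i(s)+A(s)\theta_i).$$

A *spot equilibrium* at $(\theta,s)$ is a pair $(p,x)$ with $p\in\Delta$ and $\sum x_i=e(s)$, such that each $x_i$ maximizes $u_i(s,\cdot)$ over $\{y\ge0\mid p\cdot y\le w_i\}$. In particular $w_i\ge0$ for all $i$. Let $P(\theta,s)$ be the set, possibly empty, of these *spot prices* $p$. The condition that will replace (1.5) is:

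(N) *For every profile $\theta$ and every $s\in S$, if $p\in P(\theta,s)$ and $w_i(\theta,s,p)=0$ for some $i$, then $\{p\}$ is a connected component of $P(\theta,s)$.*

It holds, for instance, if every spot market has at most countably many equilibrium prices.

We prove that (N) implies the existence of an equilibrium (Theorem 1). Without (N), it is enough to impose solvency in finitely many additional scenarios of probability zero (Theorem 2). For generic smooth preferences, (N) holds for all endowments and asset structures at once (Theorem 3). To our knowledge, generic existence without (1.5) was not known before. An example in §6 shows that the failure of (N) in a single state can destroy existence.

The method is to follow continua of spot prices along the curve $\gamma$. Under (N) such a continuum cannot reach zero wealth without passing over a set of states of definite probability. This keeps each singular multiplier attached to an actual constraint. The use of the fixed point index to produce continua is that of Leray, Schauder and Browder [3]. The passage from random prices to price functions by Lyapunov's theorem is familiar from the papers on this model cited above.

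**2. Spot markets and multiplier systems.** We begin with the compactness properties of the second stage.

PROPOSITION 1. *There is $\kappa>0$ such that every spot price belongs to $\Delta_\kappa=\{p\in\Delta\mid p^l\ge\kappa\text{ for all }l\}$. The set of $(\theta,s,p,x)$ such that $(p,x)$ is a spot equilibrium at $(\theta,s)$ is closed. The profiles $\theta$ with $P(\theta,s)\neq\emptyset$ for all $s$ form a bounded set.*

*Proof.* In a spot equilibrium $0\le x_i\le e(s)$ and $0\le w_i\le p\cdot e(s)$. Any sequence of them therefore has a subsequence along which $s,p,x$ and the $w_i$ converge.

Suppose the limit $w_i$ is positive. Every $y\gg0$ with $p\cdot y<w_i$ is eventually affordable, and such bundles are dense in the limiting budget set. Hence the limit $x_i$ is optimal. There is at least one such agent, and $u_i(s,x_i)>u_i(s,0)$, so $p\gg0$ by (A2). An agent with $w_i=0$ can then afford only $x_i=0$. This proves the first two assertions.

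The third is immediate if the $\Theta_i$ are bounded below. In the other case let $A^1(s)$ be the first row of $A(s)$. The inequality $w_i\ge0$ gives $A^1(s)\theta_i\ge-\kappa^{-1}\max_{s,l}e^l(s)$. Since $\sum\theta_i=0$, the numbers $\max_s|A^1(s)\theta_i|$ are bounded. This expression is a norm in $\theta_i$, by linear independence.

Fix $\rho>0$ with $|\theta_i|<\rho$ for all the profiles in the last assertion. Let $B$ be the compact convex set of profiles with $|\theta_i|\le\rho$ for all $i$. The indirect utility

$$v_i(s,p,w)=\max\{u_i(s,y)\mid y\ge0,\ p\cdot y\le w\}$$

is continuous from $S\times\Delta_\kappa\times R_+$ to $[-\infty,\infty)$. It is concave and nondecreasing in $w$, and finite for $w>0$.

Let $\theta\in B$, and let $S'$ be either a piece or all of $S$. A *multiplier system* at $\theta$ over $S'$ is a family $(\nu,\mu)=(\nu,\mu_1,\dots,\mu_I)$ of finite nonnegative measures on

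$$\{(s,p)\mid s\in S',\ p\in P(\theta,s)\}$$

with two properties. The first marginal of $\nu$ is $\sigma|_{S'}$, and

$$(2.1)\qquad \int v_i(s,p,w(s,p))\,d\nu-\int v_i(s,p,w_i)\,d\nu\le\int(w-w_i)\,d\mu_i$$

for each $i$ and each continuous $w:S\times\Delta_\kappa\to(0,\infty)$. In particular the second integral is finite. Thus $\nu$ describes a random choice of spot prices, and $\mu_i$ is a supergradient of expected utility with respect to wealth. Write

$$\|\mu\|=\sum_i\mu_i(S\times\Delta),\qquad \pi_i(\mu)=\int A(s)^Tp\,d\mu_i,\qquad \pi(\mu)=(\pi_1(\mu),\dots,\pi_I(\mu)).$$

Three simple facts will be used repeatedly.

- The systems at $\theta$ over $S'$ form a convex set, and adding systems over the several pieces gives a system over $S$.
- A weak limit of systems at $\theta^n\to\theta$ is a system at $\theta$. Indeed, $v_i(s,p,w_i)$ is upper semicontinuous and bounded above, and the other integrands in (2.1) are finite and continuous.
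- Suppose $\nu$ has the required marginal and is carried by a compact set of spot prices on which all $w_i$ are positive. Then $\mu_i=\lambda_i\nu$ completes it to a system, where $\lambda_i$ is the right derivative of $v_i(s,p,\cdot)$ at $w_i$.

Taking $w$ in (2.1) to be a constant $b>0$, we obtain

$$(2.2)\qquad \int(w_i-b)\,d\mu_i\le C(b),$$

where $C(b)\ge0$ is an upper bound for $v_i(s,p,p\cdot e(s))-v_i(s,p,b)$. Let $2a$ be the least value of any coordinate of any $e_i(s)$, and put $C=C(a)$. Since $\pi_i(\mu)\cdot\theta_i=\int(w_i-p\cdot e_i)\,d\mu_i$, it follows that

$$(2.3)\qquad \pi(\mu)\cdot\theta\le IC-a\|\mu\|.$$

A large multiplier therefore always pushes the profile back toward $0$, regardless of where it is located.

A point is called an *essential value* of a function on $S$ if the inverse image of each of its neighborhoods has positive probability.

PROPOSITION 2. *Let $(\nu,\mu)$ be a multiplier system at $\theta$ over $S$. Then there are a measurable function $p$ with $p(s)\in P(\theta,s)$ almost surely, and summable functions $\lambda_i\ge0$, with the following properties.*

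(a) *Almost surely, $\lambda_i(s)$ is a supergradient of $v_i(s,p(s),\cdot)$ at $w_i(\theta,s,p(s))$.*

(b) *One has*

$$(2.4)\qquad \pi_i(\mu)=\int_S\lambda_i(s)A(s)^Tp(s)\,\sigma(ds)+\sum_j\beta_{ij}A(s_{ij})^Tp_{ij},$$

*where the sum has at most $J$ terms, $\beta_{ij}>0$, and each $(s_{ij},p_{ij})$ is a point of $\operatorname{supp}\mu_i$ at which $w_i=0$.*

(c) *Every point of $\operatorname{supp}\nu$ is an essential value of $s\mapsto(s,p(s))$.*

*Proof.* Approximation almost everywhere extends (2.1) to Borel functions $w$ with values in a compact subinterval of $(0,\infty)$. Applying this to $w+\epsilon$ and letting $\epsilon\downarrow0$ extends it to all bounded Borel $w\ge0$.

Write $\mu_i=\lambda_i\nu+\mu_i^\circ$, where $\mu_i^\circ$ is carried by a $\nu$-null set $N$. As in the proof of [16, Theorem 3], the two parts can be tested separately. Taking $w=0$ on $N$ and $w=w_i$ elsewhere gives $\int w_i\,d\mu_i^\circ=0$. Thus $w_i=0$ on $\operatorname{supp}\mu_i^\circ$, and Carathéodory's theorem for cones expresses $\int A^Tp\,d\mu_i^\circ$ as the finite sum in (2.4).

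Next take $w$ equal to a positive rational constant on an arbitrary Borel set disjoint from $N$, and equal to $w_i$ elsewhere. This shows that $\lambda_i(s,p)$ is a supergradient of $v_i(s,p,\cdot)$ at $w_i$, for all $i$, on a Borel set $H$ of spot prices having full $\nu$-measure.

Disintegrate $\nu$ as $\sigma(ds)\nu_s(dp)$. We use the following form of the theorem of Dvoretzky, Wald and Wolfowitz [5]. If $E\subset S$ is Borel and $f$ is a $\nu$-summable vector function, there is a measurable $p$ on $E$ with $(s,p(s))\in H$ almost surely and

$$\int_Ef(s,p(s))\,\sigma(ds)=\int_{E\times\Delta}f\,d\nu.$$

(Express the $\nu_s$-mean of $(f,|f|)$ measurably as a convex combination of finitely many of its values on $H$. Cut $E$ into countably many parts on which these values are bounded, and apply Lyapunov's theorem on each part.)

Let $O_1,O_2,\dots$ be the members of a countable base of $S\times\Delta$ with $\nu(O_n)>0$. The set of $s$ such that $\nu_s$ charges the section of $O_n$ has positive probability. Since $\sigma$ is atomless, these sets have pairwise disjoint subsets $E_n$ of positive probability.

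Apply the result just quoted on each $E_n$, with $f$ consisting of all the $\lambda_i$, all the $\lambda_iA^Tp$, and the indicator of $O_n$. Apply it also on the rest of $S$, without the indicator. The resulting $p$, with $\lambda_i(s)=\lambda_i(s,p(s))$, satisfies (a) and (b). Its graph enters every $O_n$ with positive probability, which is (c).

**3. Continua of spot prices.** Throughout this section a piece $S'=\gamma([0,1])$ and a number $M>IC/a$ are fixed. Give $S\times\Delta$ the maximum metric, and give $[0,1]\times\Delta$ the metric

$$\max\{|\tau-\tau'|,\ \operatorname{dist}(\gamma(\tau),\gamma(\tau')),\ |p-p'|\}.$$

For $\theta\in B$ let

$$Z(\theta)=\{(\tau,p)\mid p\in P(\theta,\gamma(\tau))\}.$$

For $\Gamma\subset Z(\theta)$ write $\hat\Gamma=\{(\gamma(\tau),p)\mid(\tau,p)\in\Gamma\}$. A set is *strictly solvent* if all $w_i$ are positive on it.

A *continuum* is a nonempty compact connected set. We need three classical facts about compact metric spaces [13, Chapters IV and V].

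- The continua form a compact space in the Hausdorff metric.
- If no component meets both of two closed sets, then some open-and-closed set contains the first and misses the second (*separation*).
- Each component of a proper closed subset of a continuum meets the boundary of that subset (*boundary bumping*).

A continuum $\Gamma\subset Z(\theta)$ is *spanning* if it meets both $\tau=0$ and $\tau=1$. Then $\hat\Gamma$ projects onto $S'$. By Proposition 1, the pairs $(\theta,\Gamma)$ with $\Gamma$ spanning form a compact space $\mathscr K$.

Call such a pair, or $\Gamma$ itself, *tame* if $\Gamma$ is strictly solvent and every multiplier system at $\theta$ carried by $\hat\Gamma$ has $\|\mu\|<M$. A spanning subcontinuum of a tame continuum is tame. At $\theta=0$ all spanning continua are tame, by (2.3).

The tame pairs form an open subset of $\mathscr K$. For suppose that pairs which are not tame converge to a strictly solvent pair. Eventually all wealths on them exceed some $2b>0$. By (2.2) they then carry systems with $M\le\|\mu\|\le IC(b)/b$. A weak limit of these systems shows that the limiting pair is not tame.

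A pair is *critical* if it is a limit of tame pairs but is not tame. The critical pairs form a compact set.

PROPOSITION 3. *There is a relatively open set $U\subset B$, containing $0$, such that there is a tame continuum at every $\theta\in U$ and a critical continuum at every $\theta$ in the relative boundary $\partial U$.*

*Proof.* We first introduce an index. Choose a vector $\bar e$ with $\bar e\ge e(s)$ for all $s$, and let $Q=\Delta\times[0,2\bar e]^I$. Given $\theta$ and $s=\gamma(\tau)$, map each $(p,x)\in Q$ at which all $w_i>0$ to the following point $(p',x')\in Q$. The price $p'$ is the projection of $p+\sum x_i-e(s)$ onto $\Delta$, and

$$x_i'=\operatorname{argmax}\{u_i(s,y)-|y-x_i|^2\mid y\in[0,2\bar e],\ p\cdot y\le w_i\}.$$

This map is jointly continuous in $(\theta,\tau,p,x)$.

At a fixed point, $x_i$ maximizes $u_i(s,\cdot)$ on the truncated budget set, and $p$ maximizes the value of $\sum x_i-e(s)$ over $\Delta$. That value is nonpositive, so $\sum x_i\le e(s)$ and the truncation is inactive. By (A2), $p\gg0$ and the budgets are exhausted, so $\sum x_i=e(s)$. Conversely, every strictly solvent spot equilibrium is a fixed point.

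Let $Z_1$ be a strictly solvent, open-and-closed subset of $Z(\theta)$. Define $\operatorname{ind}Z_1$ to be the fixed point index [7] of the set of fixed points $(p,x)$ with $(\tau,p)\in Z_1$. By homotopy invariance this does not depend on $\tau$. It is additive in $Z_1$. Also $\operatorname{ind}Z(0)=1$, since for $\theta=0$ the map is defined on all of the convex set $Q$. Furthermore,

$$(3.1)\qquad \operatorname{ind}Z_1=0\quad\text{if }Z_1\text{ contains no spanning continuum}.$$

Indeed, separation then splits $Z_1$ into two open-and-closed parts, one missing $\tau=0$ and the other missing $\tau=1$.

Let $D$ be the closed set of $\theta\in B$ at which there is a critical continuum. Note that $0\notin D$. Fix $\theta\notin D$. The tame continua at $\theta$ then form a compact family, so their union $Y$ is compact.

We claim that the component $\Gamma^*$ of $Z(\theta)$ containing a tame continuum is itself tame. By compactness of the family there is a maximal tame $\Gamma\subset\Gamma^*$. Suppose $\Gamma\ne\Gamma^*$. Boundary bumping, applied to small closed neighborhoods of $\Gamma$ in $\Gamma^*$, gives strictly larger continua arbitrarily close to $\Gamma$. These are tame by openness, a contradiction.

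Let $Y'$ be the union of all spanning continua at $\theta$ which are not tame, together with the points of $Z(\theta)$ where some $w_i=0$. This set is compact, and by the claim no component meets both $Y$ and $Y'$. Separation now gives a strictly solvent, open-and-closed set $Z_1\subset Z(\theta)$ whose spanning continua are exactly the tame ones. Define

$$d(\theta)=\operatorname{ind}Z_1.$$

By additivity and (3.1), the value is the same for every set with these properties. It is $0$ if there is no tame continuum at $\theta$, and $d(0)=1$.

The function $d$ is locally constant on $B\setminus D$. To see this, choose an open set $V\supset Z_1$ in $[0,1]\times\Delta$ with $\bar V\cap Z(\theta)=Z_1$ and all $w_i>0$ on $\bar V$. For $\theta'$ near $\theta$, the set $Z(\theta')$ misses $\partial V$. Hence $Z(\theta')\cap V$ is strictly solvent and open-and-closed, and it has index $d(\theta)$ by homotopy invariance.

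It remains to check that its spanning continua are exactly the tame ones at $\theta'$, for $\theta'$ sufficiently near $\theta$. Otherwise, along a sequence $\theta'\to\theta$, we could find either spanning continua in $V$ which are not tame, or tame continua outside $V$. In the first case a limit would be a spanning continuum in $Z_1$ which is not tame. In the second a limit would lie outside $V$, and would be tame because $\theta\notin D$. Both are impossible.

The set $U=\{\theta\in B\setminus D\mid d(\theta)\ne0\}$ is therefore open, and $\partial U\subset D$. It has the required properties.

The next result is the only place where (N) is needed. Let $K(y,r)$ denote the closed ball of radius $r$ about $y$.

PROPOSITION 4. *Assume (N). There are numbers $\delta_k>0$ and $c_k>0$, $k\ge2$, with the following property. For every $(\theta,\Gamma)\in\mathscr K$, the set $\hat\Gamma$ carries a measure $\nu$ with first marginal $\sigma|_{S'}$ such that*

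$$(3.2)\qquad \nu(K(y,2^{1-k}))\ge2c_k\quad\text{whenever }y\in\hat\Gamma,\ k\ge2,\ \min_iw_i(\theta,y)<\delta_k.$$

*Proof.* Fix $k$. We claim that there are $\delta_k,\eta_k>0$ with this property: if a continuum $G\subset Z(\theta)$, $\theta\in B$, has diameter at least $2^{-k}$ and contains a point with $\min w_i<\delta_k$, then the projection of $\hat G$ on $S'$ has probability at least $\eta_k$.

Otherwise there is a sequence of continua of diameter at least $2^{-k}$ for which both the least wealth and this probability tend to $0$. Their projections on $[0,1]$ are intervals. The lengths tend to $0$ by (A1), since intervals of length at least $\epsilon$ each contain one of a fixed finite family of nondegenerate intervals. A Hausdorff limit is then a continuum of diameter at least $2^{-k}$, lying over a single $\tau$ and containing a point of zero wealth. This contradicts (N).

Let $n_k$ bound the cardinality of the $2^{-k}$-separated subsets of $[0,1]\times\Delta$. Given $(\theta,\Gamma)$, choose a maximal such subset among the points of $\Gamma$ with $\min w_i<\delta_k$. For each chosen point $z$, let $G$ be its component in $\Gamma\cap K(z,2^{-k})$. Since $\Gamma$ is spanning, it is not contained in this ball. Hence $G$ has diameter at least $2^{-k}$, by boundary bumping.

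Take a Borel selection of $\hat\Gamma$ over $S'$ which selects from $\hat G$ wherever possible. The image of $\sigma|_{S'}$ on its graph gives $\hat G$ mass at least $\eta_k$. Add arbitrary selections, if necessary, so as to have exactly $n_k$ measures for this $k$, and give each the weight $2^{1-k}/n_k$. The weighted sum over all $k\ge2$ has the required marginal. It satisfies (3.2) with $c_k=2^{-k}\eta_k/n_k$.

PROPOSITION 5. *There is a bounded multifunction $F$ from $\bar U$ to $R^{IJ}$, with closed graph and nonempty convex values, such that:*

(a) *every $\pi\in F(\theta)$ equals $\pi(\mu)$ for some multiplier system $(\nu,\mu)$ at $\theta$ over $S'$;*

(b) *under (N), this system can be chosen so that every point of $\operatorname{supp}\mu_i$ at which $w_i=0$ belongs to $\operatorname{supp}\nu$;*

(c) *for each $\theta\in\partial U$ there is $\pi\in F(\theta)$ with $\pi\cdot\theta\le IC-aM/2$.*

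*Proof.* If (N) is not assumed, put $c_k=0$ and $\delta_k=1$, so that (3.2) imposes nothing. Call $(\theta,\Gamma,\nu,\mu)$ *admissible* if

- $(\theta,\Gamma)\in\mathscr K$;
- $(\nu,\mu)$ is a system at $\theta$ carried by $\hat\Gamma$, with $\|\mu\|\le2M$;
- (3.2) holds with $c_k$ in place of $2c_k$.

Condition (3.2), with either constant, is preserved in the limit. Indeed, a point $y\in\hat\Gamma$ with $\min w_i<\delta_k$ is a limit of points $y^n\in\hat\Gamma^n$ with the same property, and

$$\limsup\nu^n(K(y^n,r))\le\nu(K(y,r)).$$

The admissible quadruples thus form a compact set. Let $F(\theta)$ be the convex hull of the vectors $\pi(\mu)$ arising from the admissible quadruples at $\theta$. By Carathéodory's theorem $F$ has a compact graph.

Property (a) follows by taking finite convex combinations of systems. So does (b), since for an admissible quadruple every point of zero wealth in $\hat\Gamma$ lies in $\operatorname{supp}\nu$.

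On a tame continuum, a measure satisfying (3.2) can be completed to a system, and necessarily $\|\mu\|<M$. Passing to the limit, every tame or critical continuum carries a system $(\nu^0,\mu^0)$ satisfying (3.2) with $\|\mu^0\|\le M$. Hence $F(\theta)\ne\emptyset$ on $\bar U$.

Finally let $\theta\in\partial U$, and let $\Gamma$ be critical at $\theta$. If $w_i=0$ at some $y\in\hat\Gamma$, add an atom of mass $M$ at $y$ to $\mu_i^0$. This preserves (2.1). Otherwise $\Gamma$ is strictly solvent, so $\hat\Gamma$ carries a system $(\nu^1,\mu^1)$ with $\|\mu^1\|\ge M$. In that case take

$$(1-t)(\nu^0,\mu^0)+t(\nu^1,\mu^1),\qquad t=\frac{M}{2\|\mu^1\|}\le\frac12.$$

In both cases we obtain an admissible quadruple with $\|\mu\|\ge M/2$. Now (c) follows from (2.3).

**4. Main results on equilibrium.** The first theorem gives existence together with Kuhn-Tucker conditions.

THEOREM 1. *Under (A1), (A2), (A3) and (N), there exists an equilibrium. It can be chosen so that each $(x_{0i},\theta_i)$ maximizes $u_{0i}(x_{0i})+\pi_i\cdot\theta_i$ over $R^{L_0}_+\times\Theta_i$ subject to (1.2), where*

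$$(4.1)\qquad \pi_i=\int_S\lambda_i(s)A(s)^Tp(s)\,\sigma(ds)+\sum_j\beta_{ij}A(s_{ij})^Tp_{ij}.$$

*Here $\lambda_i$ is summable and satisfies Proposition 2(a). The sum has at most $J$ terms, $\beta_{ij}>0$, and each $(s_{ij},p_{ij})$ is an essential value of $s\mapsto(s,p(s))$ at which agent $i$ has zero wealth.*

THEOREM 2. *Assume only (A1), (A2) and (A3). There are at most $IJ$ pairs $(s_k,p_k)\in S\times\Delta$ such that an equilibrium exists when the constraints*

$$(4.2)\qquad p_k\cdot(e_i(s_k)+A(s_k)\theta_i)\ge0\quad\text{for all }k$$

*are added to every agent's problem. Each $p_k$ is a spot price in state $s_k$ for the equilibrium profile.*

*Proof of Theorems 1 and 2.* Let $r$ be the number of pieces, and put

$$C_0=\sum_i[u_{0i}(2e_0)-u_{0i}(e_{0i})].$$

Choose $M$ so that $rIC-aM/2\le-C_0-1$. Apply §3 to each piece. Let $U$ now denote the intersection of the resulting open sets, and $F$ the sum of the multifunctions, restricted to $\bar U$.

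A point of $\partial U$ is a boundary point for at least one piece. By Proposition 5(c) for that piece, and (2.3) for the others, the convex set

$$F^\circ(\theta)=\{\pi\in F(\theta)\mid\pi\cdot\theta\le-C_0-1\}$$

is nonempty for $\theta\in\partial U$.

For $\theta\in B\setminus\bar U$, the points $\hat\theta$ of $\bar U$ nearest to $\theta$ lie in $\partial U$. Define $F(\theta)$ to be the convex hull of the union of the sets $F^\circ(\hat\theta)$. Since $F^\circ\subset F$ on $\partial U$, the extended $F$ has closed graph on $B$. Its values lie in a closed ball $\Pi$ about $0$. Choose $\epsilon>0$ with $\epsilon|\pi|<1$ on $\Pi$, and put

$$\chi(\theta)=\max\{0,\,1-\operatorname{dist}(\theta,U)/\epsilon\}.$$

Let $X_i=[0,2e_0]\times\{\theta_i'\in\Theta_i\mid|\theta_i'|\le\rho\}$. Consider the following conditions on $\theta\in B$, $\pi\in\Pi$, a vector $(p_0,q)$ in the closed unit ball, and $(x_{0i},\theta_i')\in X_i$:

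(i) $\theta=\chi(\theta)\operatorname{proj}_B(\theta')$;

(ii) $\pi\in F(\theta)$;

(iii) $(p_0,q)$ maximizes $p_0\cdot(\sum x_{0i}-e_0)+q\cdot\sum\theta_i'$ over the unit ball;

(iv) $(x_{0i},\theta_i')$ maximizes $u_{0i}(x_{0i})+\pi_i\cdot\theta_i'$ over $X_i$ subject to

$$(4.3)\qquad p_0\cdot x_{0i}+q\cdot\theta_i'\le p_0\cdot e_{0i}+1-|(p_0,q)|.$$

The extra income in (4.3) is Bergstrom's device [2]. Since $(e_{0i},0)$ is interior to $X_i$, the inequality can always be satisfied strictly. The maximizers in (iv) therefore form a multifunction with closed graph and nonempty convex values. Kakutani's theorem gives a solution of (i)–(iv).

If the excess demand in (iii) were nonzero, then $|(p_0,q)|=1$ and the maximum would be positive, contrary to the sum of the inequalities (4.3). Hence $\sum x_{0i}=e_0$ and $\theta'\in B$, so that $\theta=\chi(\theta)\theta'$. Comparison with $(e_{0i},0)$ in (iv) gives $\pi\cdot\theta'\ge-C_0$, and consequently

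$$(4.4)\qquad \pi\cdot\theta\ge-C_0.$$

Suppose $\theta\notin\bar U$. Then $\theta\ne0$, so $\chi(\theta)>0$ and $\operatorname{dist}(\theta,U)<\epsilon$. The definition of $F(\theta)$ and the choice of $\epsilon$ give $\pi\cdot\theta<-C_0$, contradicting (4.4). Thus $\theta\in\bar U$ and $\theta=\theta'$.

Every piece has a spanning continuum at $\theta$, so every state has a spot price, and $|\theta_i|<\rho$. Also $x_{0i}\le e_0$. By concavity, the artificial bounds in $X_i$ can be removed from (iv). Adding a strictly positive vector to $x_{0i}$ increases utility, so each inequality (4.3) is an equation. Summing them yields $|(p_0,q)|=1$. Therefore $(x_{0i},\theta_i)$ maximizes $u_{0i}(x_{0i})+\pi_i\cdot\theta_i$ subject to (1.2).

By Proposition 5, $\pi=\pi(\mu)$ for a system $(\nu,\mu)$ at $\theta$ over $S$. Apply Proposition 2 to obtain $p$, $\lambda_i$ and (4.1). By Proposition 1 we can select measurable bundles $x_i(s)$ forming a spot equilibrium with $p(s)$. Then (1.4) holds. The expected utilities are finite, since they are bounded above and

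$$u_i(s,x_i(s))\ge v_i(s,p(s),a)-a\lambda_i(s).$$

Let $(\tilde x_{0i},\tilde\theta_i,\tilde x_i)$ be any plan satisfying (1.2) and (1.3), and put $\tilde w(s,p)=p\cdot(e_i(s)+A(s)\tilde\theta_i)$. Suppose that

$$(4.5)\qquad \tilde w(s_{ij},p_{ij})\ge0\quad\text{for all }j.$$

Since $w_i=0$ at these points, $p_{ij}\cdot A(s_{ij})(\tilde\theta_i-\theta_i)\ge0$. Hence

$$\begin{aligned}\int_S[u_i(s,\tilde x_i(s))-u_i(s,x_i(s))]\,\sigma(ds)&\le\int_S\lambda_i(s)\,p(s)\cdot A(s)(\tilde\theta_i-\theta_i)\,\sigma(ds)\\&\le\pi_i\cdot(\tilde\theta_i-\theta_i).\end{aligned}$$

Together with the first-stage maximization, this shows that the new plan is no better than the old one. Taking the points $(s_{ij},p_{ij})$ as the pairs in (4.2), we obtain Theorem 2. The equilibrium portfolios satisfy all of (4.2), because each $p_{ij}$ is a spot price.

Now assume (N). By Propositions 5(b) and 2(c), each $(s_{ij},p_{ij})$ is an essential value of $s\mapsto(s,p(s))$. The constraint (1.3) implies $\tilde w(s,p(s))\ge0$ almost surely, and $\tilde w$ is continuous. Thus (4.5) holds automatically. This proves Theorem 1.

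REMARK. In Theorem 1, the finite sum in (4.1) comes from a singular multiplier in the sense of [16]. The sets on which $(s,p(s))$ is within $1/n$ of $(s_{ij},p_{ij})$ have positive probabilities decreasing to $0$. Any weak* cluster point of the averages over these sets is a nonnegative singular functional on $\mathscr L^\infty$. Its value on $A(\cdot)^Tp(\cdot)$ is $A(s_{ij})^Tp_{ij}$.

**5. Generic existence.** Suppose now that $S\subset R^m$ and $L\ge2$. (For $L=1$, condition (N) is automatic.) Call $u_i$ *smooth* if, in addition to (A2),

- it is the restriction of a $C^2$ function on a neighborhood of $S\times R^L_{++}$;
- its gradient in $x$ is strictly positive, and its Hessian in $x$ is negative definite, on $S\times R^L_{++}$;
- $u_i(s,x)=u_i(s,0)$ for $x$ on the boundary of the orthant.

At positive prices and wealth, demand is then unique and strictly positive. By the implicit function theorem it is locally the restriction of a $C^1$ function of the state, the price and the wealth.

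Fix smooth utilities $u_1,\dots,u_I$, and put $k=m+IL+1$. We perturb them by the finite-dimensional space

$$\mathscr V=\{\psi g\mid g\text{ a polynomial on }R^L\text{ of degree at most }2k-1\}.$$

Here $\psi$ is a positive $C^\infty$ function on $R^L_{++}$, chosen so that each $u_i+f$ is smooth for all $f$ in an open ball $\mathscr V_0$ about $0$ in $\mathscr V$.

Such a $\psi$ always exists. Take a locally finite partition of unity $\{\psi_n\}$ on $R^L_{++}$ with compact supports, and set $\psi=\sum\epsilon_n\psi_n$. Let $b_n\in(0,1]$ be a lower bound, on $S\times\operatorname{supp}\psi_n$, for the partial derivatives in $x$ of the $u_i$ and for the absolute eigenvalues of their Hessians. Choose $\epsilon_n>0$ so that $\epsilon_n\psi_ng$ has $C^2$ norm less than $2^{-n-1}b_n$ for all $g$ in a unit ball. Then $\psi g$ extends continuously by $0$ to the boundary, and adding it preserves all the required properties.

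The gradients of a member of $\mathscr V$ can be prescribed arbitrarily at any $k$ distinct points $x^1,\dots,x^k$. To see this, use the polynomials

$$g(x)=\sum_j\xi^j\cdot(x-x^j)\prod_{h\ne j}|x-x^h|^2,\qquad \xi^j\in R^L.$$

THEOREM 3. *Let $S\subset R^m$, $L\ge2$, and let $u_1,\dots,u_I$ be smooth. For Lebesgue almost every $(f_1,\dots,f_I)\in\mathscr V_0^I$ the following is true. The economy with second-stage utilities $u_i+f_i$ satisfies (N), and hence has an equilibrium, for every choice of the probability, endowments, assets, portfolio sets and first-stage utilities satisfying (A1), (A2) and (A3).*

*Proof.* The argument is a count of dimensions, in the spirit of Mas-Colell and Nachbar [10]. A spot market is determined by $s$ and the vectors $\omega_h=e_h(s)+A(s)\theta_h$. We treat $\omega\in R^{IL}$ as a free parameter, so that the exceptional set will not depend on the other data.

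Suppose that for some $(s,\omega)$ the spot prices contain a continuum with more than one point. Choose a point of it at which the set $T$ of agents with positive wealth is maximal. By boundary bumping there is a smaller continuum, still with more than one point, on which exactly the agents in $T$ have positive wealth. Fix $i\in T$.

Some coordinate of the price, say the $l$th, takes an interval of values on this continuum. We may therefore choose spot prices $p^{(1)},\dots,p^{(k)}$ on it whose $l$th coordinates are distinct rationals $r_1,\dots,r_k$. There are only countably many choices of $(T,i,l,r_1,\dots,r_k)$, so we may fix one.

The corresponding exceptional set of $(f_1,\dots,f_I)$ is the projection of a Borel set, and hence is Lebesgue measurable. By Fubini's theorem it suffices to fix $f_h$ for $h\ne i$ and to show that the exceptional $f_i$ form a null set.

Let $D_h$ be the demand function of $u_h+f_h$. At the price $p^{(j)}$ agent $i$ consumes

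$$x^j=\sum_h\omega_h-\sum_{h\in T\setminus\{i\}}D_h(s,p^{(j)},p^{(j)}\cdot\omega_h),$$

and

$$(5.1)\qquad \nabla_xu_i(s,x^j)+\nabla f_i(x^j)\ \text{ is parallel to }\ p^{(j)},\qquad j=1,\dots,k.$$

In particular the points $x^j$ are distinct. They do not involve $f_i$, and they are locally $C^1$ functions of $y=(s,\omega,p^{(1)},\dots,p^{(k)})$. With the $l$th coordinates of the prices fixed, $y$ ranges in an affine space of dimension

$$m+IL+k(L-2)=k(L-1)-1.$$

For given $y$, (5.1) is a system of $k(L-1)$ affine equations in $f_i$. They are independent by the interpolation property, and their coefficients are $C^1$ in $y$. Locally they express $k(L-1)$ coordinates of $f_i$ as $C^1$ functions of $y$ and the remaining coordinates. The exceptional $f_i$ thus lie in countably many $C^1$ images of open sets of dimension $\dim\mathscr V-1$, and so they form a null set.

Outside the exceptional set every $P(\theta,s)$ is totally disconnected. Hence (N) holds, and Theorem 1 applies.

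**6. Two examples.** In both examples $S=[0,1]$ with Lebesgue measure, and there are two agents. The first stage has one good, with

$$u_{01}(x)=2x,\qquad u_{02}(x)=x,\qquad e_{01}=e_{02}=4.$$

The only asset is a bond delivering one unit of the first good, and $\Theta_i=R$. We normalize $p_0=1$ and write $b=-\theta_1$ for the debt of agent 1. In any equilibrium $q>0$.

EXAMPLE 1. *The singular term in (4.1) cannot be omitted.* Let $L=1$, $u_1=u_2=x$, $e_1(s)=1+s$ and $e_2(s)=1$. Solvency requires $b\le1$. If $b<1$, agent 1 would borrow more unless $q\le\frac12$, and then agent 2 would lend more. So $b=1$, and optimality for agent 2 gives $q=1$.

Agent 1 has wealth $s$, which is almost surely positive, and hence $\lambda_1\equiv1$. The first-stage condition requires $\pi_1=2$. The difference is a singular multiplier of mass $1$ at $s=0$.

EXAMPLE 2. *Theorem 1 becomes false if (N) is required only for almost every state.* Let $L=2$, $e_1=(1,2)$, $e_2=(1,1)$, and

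$$u_1(s,x)=x^1+3x^2,\qquad u_2(s,x)=x^1+\phi_s(x^2),$$

where superscripts denote coordinates, $\phi_s(0)=0$, and

$$\phi_s'(y)=2\ \text{ for }y\le2,\qquad \phi_s'(y)=\frac{2+s(y-2)}{y-1}\ \text{ for }y\ge2.$$

Assumptions (A1), (A2) and (A3) hold. Let $r$ be the spot price of the second good in units of the first. In these units agent 1 has wealth $1+2r-b$.

If $r<2$, agent 1 buys only the second good, in some amount $\alpha$. Optimality for agent 2 requires $\alpha<1$ and $r=\phi_s'(3-\alpha)$. The budget of agent 1 then gives

$$b=1+r(2-\alpha)=3+s(1-\alpha).$$

In the same way, $r=2$ requires $-1\le b\le3$. A price $2<r<3$ requires $b=1-r$, and $r=3$ requires $b\le-2$. At $r>3$ nobody buys the second good. Thus for $s>0$ there is at most one spot price for each $b$. For $s=0$ and $b=3$, however, every $r\in[1,2]$ is a spot price, and agent 1 has zero wealth at $r=1$.

Suppose there were an equilibrium. If $b>3$, the states $s<b-3$ would have no spot price. Hence $b\le3$ and $r\ge2$ almost surely. Agent 1 then has wealth at least $2$, with marginal utility $\max\{1,3/r\}\le\frac32$. Since further borrowing is feasible, $2q\le\frac32$. Agent 2 consumes $4-qb>0$ in the first stage, and would gain at least $1-q>0$ per additional bond. This is a contradiction.

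Theorem 2 repairs this economy with the single scenario $s=0$, $r=1$. It imposes $b\le3$, and the equilibrium has $b=3$, $q=1$ and $r(s)=2$ almost surely.

REFERENCES

1. A. Araujo, P. K. Monteiro and M. R. Páscoa, *Incomplete markets, continuum of states and default*, Econom. Theory, **11** (1998), 205–213.
2. T. C. Bergstrom, *How to discard "free disposability" – at no cost*, J. Math. Econ., **3** (1976), 131–134.
3. F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4** (1960), 183–191.
4. J. Deride, A. Jofré and R. J.-B. Wets, *Solving deterministic and stochastic equilibrium problems via augmented Walrasian*, arXiv:1612.01441.
5. A. Dvoretzky, A. Wald and J. Wolfowitz, *Relations among certain ranges of vector measures*, Pacific J. Math., **1** (1951), 59–74.
6. J. Geanakoplos and H. Polemarchakis, *Existence, regularity, and constrained suboptimality of competitive allocations when the asset market is incomplete*, in Uncertainty, Information, and Communication, Cambridge University Press, 1986, 65–95.
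7. A. Granas and J. Dugundji, *Fixed Point Theory*, Springer, 2003.
8. M. Hellwig, *Rational expectations equilibria in sequence economies with symmetric information: the two-period case*, J. Math. Econ., **26** (1996), 9–49.
9. A. Mas-Colell and P. K. Monteiro, *Self-fulfilling equilibria: an existence theorem for a general state space*, J. Math. Econ., **26** (1996), 51–62.
10. A. Mas-Colell and J. H. Nachbar, *On the finiteness of the number of critical equilibria, with an application to random selections*, J. Math. Econ., **20** (1991), 397–409.
11. A. Mas-Colell and W. R. Zame, *The existence of security market equilibrium with a non-atomic state space*, J. Math. Econ., **26** (1996), 63–84.
12. P. K. Monteiro, *A new proof of the existence of equilibrium in incomplete market economies*, J. Math. Econ., **26** (1996), 85–101.
13. S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.
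14. T. Pennanen and A.-P. Perkkiö, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825.
15. R. Radner, *Existence of equilibrium of plans, prices, and price expectations in a sequence of markets*, Econometrica, **40** (1972), 289–303.
16. R. T. Rockafellar and R. J.-B. Wets, *Stochastic convex programming: singular multipliers and extended duality*, Pacific J. Math., **62** (1976), 507–522.
17. ———, *Stochastic convex programming: relatively complete recourse and induced feasibility*, SIAM J. Control Opt., **14** (1976), 574–589.
18. A. H. Schoenfeld, *Continuous measure-preserving maps onto Peano spaces*, Pacific J. Math., **58** (1975), 627–642.
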